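# Instance-Optimal Parameter-free Online Learning with Two-Point Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter-free algorithm competes with every comparator without being told its norm. The usual guarantees are optimal for linear losses, but for nonlinear losses the best possible regret is known only in special cases. We determine it for every class of Lipschitz convex losses on $\mathbb R^d$, $d\ge2$, that is closed under composition with linear contractions. The answer is a one-step quantity, built from a *two-point version of the Moreau envelope*. We also give a single algorithm that attains it for all such classes and all comparators at once. Both results hold up to a logarithmic factor, an additive term equal to the range of one loss, and a slight enlargement of the radius. The guarantee is in fact instance-wise: the algorithm matches a learner who is told the losses in advance, up to resampling and contraction. As applications, we obtain the minimax rates of proper online logistic and pseudo-Huber regression; the latter has a $T^{3/7}$ regime. We also show that deterministic learners restricted to linear or truncated linear models must lose a polynomial factor.

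## 1 Introduction

This paper is about Online Convex Optimization (OCO) on an unbounded domain. In round $t=1,\dots,T$ a learner chooses $w_t\in\mathbb R^d$, is shown a convex $G$-Lipschitz function $\ell_t:\mathbb R^d\to\mathbb R$, and is charged $\ell_t(w_t)$. Its performance against $u\in\mathbb R^d$ is
$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(u).$$
Parameter-free algorithms guarantee $\tilde O(G\|u\|\sqrt T)$ for all $u$ together.

These algorithms typically replace each loss by a tangent plane. Chen, Cutkosky and Orabona (2022) asked how a parameter-free algorithm could use the shape of the loss instead. They designed implicit updates for truncated linear models, and noted that the resulting gain does not show in worst-case rates. Two questions lie behind their work. How much can the geometry of the losses reduce the regret? Can one algorithm obtain the whole reduction, without knowing either the geometry or $\|u\|$?

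We answer both questions. We associate with each loss sequence a complexity $\mathcal C_T(D)$, defined by a one-step optimization problem, and prove three things.

- A single algorithm has regret $\tilde O(\mathcal C_T(\|u\|)+G\|u\|)$ on every sequence and against every $u$ (Theorem 1).
- An adversary who only resamples the same losses and composes them with contractions can force essentially this regret on any learner (Theorem 2).
- Hence $\mathcal C_T$ characterizes the minimax regret of *every* class closed under contractions, and the algorithm is nearly minimax optimal for all these classes simultaneously (Corollary 3).

These classes include linear prediction with any Lipschitz convex loss. So the result covers infinitely many geometries, most of which have never been analyzed, and it reduces finding their rates to calculus.

Sections 2 and 3 contain related work and background, and Section 4 explains the obstacles. Section 5 presents the algorithm and Section 6 the lower bound. Section 7 discusses implicit updates and truncated models, and Section 8 derives explicit rates. The longer proofs are in the appendices.

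## 2 Related work

**Parameter-free and Universal Algorithms.** Adaptation to $\|u\|$ was developed by McMahan and Orabona (2014), Orabona and Pál (2016) and Cutkosky and Orabona (2018), among others. Universal algorithms adapt to the type of the losses (van Erven and Koolen, 2016; Zhang et al., 2022; Yang et al., 2027). Their minimax guarantees concern three types: convex, exp-concave and strongly convex. From Zhang et al. we take the idea of running experts on the true losses and combining them through linearized ones. Our combination rule is a form of Prod with several rates (Gaillard et al., 2014) and a protected baseline (Sani et al., 2014).

**Implicit Updates and Exponential Weights.** Implicit online updates were analyzed by Kulis and Bartlett (2010), and truncated models are due to Asi and Duchi (2019). Our base learner is continuous exponential weights with a Gaussian prior, a classical method (Vovk, 2001; van der Hoeven et al., 2018). Centroids of log-concave measures have also been used for nonsmooth problems (Bubeck et al., 2020; Paes Leme et al., 2022). The new ingredient is the comparison of this method with two-point distributions.

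**Minimax Regret.** Abernethy et al. (2009) express the minimax regret exactly, as a supremum over all $T$-step stochastic processes. Srebro et al. (2011) show that mirror descent is nearly optimal for linear losses, with a regularizer that depends on the problem. Rakhlin and Sridharan (2015) treat general losses for improper learners, who see the features before predicting.

For proper learners and nonlinear losses, rates have been found one family at a time. Hazan et al. (2007) treat exp-concave losses. For logistic regression in a ball of radius $D$, Hazan et al. (2014) prove an $\Omega(\sqrt{DT})$ bound when $d\ge2$ and $T$ is subexponential in $D$. They also show that $d=1$ behaves differently. The closest recent result is by Sakaue (2026), who obtains the optimal small-loss regret $\sqrt d+d^{1/4}\sqrt{L^\star}$ on the unit ball. For that family his bound is sharper than ours, since it has no logarithm and depends on the comparator's loss $L^\star$.

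## 3 Preliminary

Throughout, $d,T\ge2$, norms are Euclidean, $B_D=\{w:\|w\|\le D\}$, and $O(\cdot)$ hides universal constants. All losses are convex and $G$-Lipschitz, and $G$ and $T$ are known.

**Contraction-closed Classes.** A *contraction* is a $d\times d$ matrix of operator norm at most one. A class $\mathcal F$ of losses is *contraction-closed* if $f\circ A\in\mathcal F$ for every $f\in\mathcal F$ and every contraction $A$.

One example is $\{w\mapsto\phi(Xw):\phi\in\Phi,\ \|X\|_{\rm op}\le1\}$, for any family $\Phi$ of losses on $\mathbb R^q$. Others are defined by any combination of smoothness, nonnegativity, a bound on $f(0)$, and exp-concavity on a centered ball.

**Two Benchmarks.** The minimax regret $\mathcal R_T(\mathcal F,D)$ is the infimum over learners of the supremum, over sequences from $\mathcal F$, of $\mathbb E\max_{u\in B_D}\operatorname{Regret}_T(u)$. The learner knows $\mathcal F$ and $D$, may randomize, and may predict outside $B_D$.

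The second benchmark depends on a single sequence $\ell_1,\dots,\ell_T$, which is given to the learner in advance together with $D$. In round $s=1,\dots,T$ of the *resampled game*:

1. The learner picks $w_s$.
2. An independent uniform index $I_s\in\{1,\dots,T\}$ is drawn.
3. The adversary picks a contraction $A_s$, as a randomized function of $I_1,\dots,I_s$.
4. The pair $(I_s,A_s)$ is revealed, and the loss is $\ell_{I_s}\circ A_s$.

Let $\mathcal V_T(D)$ be the minimax expected regret against $B_D$ in this game. The adversary is oblivious and may always play $A_s=0$. So every contraction-closed $\mathcal F$ that contains the sequence satisfies
$$0\le\mathcal V_T(D)\le\mathcal R_T(\mathcal F,D).\tag{1}$$

**Known Inequalities.** We use three published facts.

- **(F1)** Let $\mu$ have density proportional to $e^{-V(w)-\alpha\|w\|^2/2}$ on a convex body, with $V$ convex, and let $m$ be its mean. Then $\ln\mathbb E_\mu e^{\langle z,w-m\rangle}\le\|z\|^2/(2\alpha)$ for all $z$. This holds because every exponential tilt of $\mu$ has covariance at most $I/\alpha$ (Brascamp and Lieb, 1976).
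- **(F2)** A log-concave real random variable $X$ of variance $s^2>0$ has density at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). Hence $\mathbb E|X|\ge s/4$ and $\mathbb EX^2\le17(\mathbb E|X|)^2$.
- **(F3)** Independent uniform signs satisfy $\mathbb E|\sum_iz_i\varepsilon_i|\ge\|z\|/\sqrt2$ (Szarek, 1976).

## 4 Difficulties in Adapting to Every Geometry

One could try to run an optimal algorithm for each class and aggregate the results. There are infinitely many classes, however, and for most of them no optimal algorithm is known.

Curvature does not give a list of candidates either. The hinge loss is piecewise linear, yet over a large ball it is much easier than a linear loss. The reason is global: a learner who shrinks its prediction toward the origin loses little when it is right and gains a lot when it is wrong. A correct complexity must account for this trade between different rounds.

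Aggregation is a further obstacle. Combining even two learners can cost $GD\sqrt T$, while the target may be anywhere between $GD$ and that value. We must show that the cost of aggregation is bounded by the same unknown complexity.

## 5 Parameter-free OCO with Two-Point Envelopes

**A New Complexity Measure.** For $m,\Delta\in\mathbb R^d$ and $\gamma\in[0,1]$, write
$$f[m,\Delta,\gamma]=\tfrac{1+\gamma}2f(m+\Delta)+\tfrac{1-\gamma}2f(m-\Delta).$$
This is the expected loss of a comparator placed at $m\pm\Delta$ by a coin of bias $\gamma$. The *two-point envelope* of $f$ is
$$\mathsf M_{\lambda,D}f(m)=\inf_{\Delta\in\mathbb R^d,\ \gamma\in[0,1]}\left\{f[m,\Delta,\gamma]+\lambda\gamma^2\Big(\frac1d+\frac{\|\Delta\|^2}{D^2}\Big)\right\}.$$
The penalty charges the comparator for its two limited resources, dimension and norm. Without the term $1/d$, Jensen's inequality would reduce $\mathsf M$ to the Moreau envelope.

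The learner may answer by shrinking $m$ by a factor $a$, which must be the same in all rounds. Define
$$\Gamma_t(a,\lambda,D)=\sup_{m\in B_D}\big\{\ell_t(am)-\mathsf M_{\lambda,D}\ell_t(m)\big\},\qquad
\mathcal C_T(D)=\inf_{a\in[0,1],\ \lambda>0}\Big\{\lambda+\sum_{t=1}^T\Gamma_t(a,\lambda,D)\Big\},$$
and $\mathcal C_T(0)=0$. Since $f[m,\Delta,\gamma]\ge f(m+\gamma\Delta)\ge f(m)-G\gamma\|\Delta\|$, we have
$$0\le f-\mathsf M_{\lambda,D}f\le\frac{G^2D^2}{4\lambda}.\tag{2}$$
Each $\Gamma_t$ is nonnegative (take $m=0$), nonincreasing in $\lambda$, and nondecreasing in $D$.

**A Chain of Gamblers.** The algorithm has one level for each radius in a grid. Each level starts from the prediction of the level below, and uses a small endowment to bet that its own experts will do better.

> **Algorithm 1.** Input: $G$, $T$, and an initial wealth $\epsilon>0$.
>
> Let $J=2T^2+1$ and $D_j=\frac{\epsilon}{2GT}(1+1/T)^{j-1}$ for $j=1,\dots,J$. Level $j$ has one expert $i=(\lambda,a)$ for each
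> $$\lambda\in\{2^kGD_j:k=0,\dots,\lceil\log_2T\rceil\},\qquad a\in\{0,1/T,\dots,1\}.$$
> Let $N$ be the number of experts in a level. Expert $i$ has betting fraction $\beta_i=1/(64\lambda)$ and initial wealth $W_i=\epsilon/(2JN)$.
>
> In round $t$:
>
> 1. Expert $i=(\lambda,a)$ of level $j$ proposes $v_{t,i}=a\,m_t^{j,\lambda}$. Here $m_t^{j,\lambda}$ is the mean of the density on $B_{D_j}$ proportional to
> $$\exp\Big(-\frac{d\|w\|^2}{2D_j^2}-\frac d{427\lambda}\sum_{s<t}\ell_s(w)\Big).$$
> 2. Set $y_{t,0}=0$. For $j=1,\dots,J$, with sums over the experts of level $j$, set
> $$y_{t,j}=\frac{y_{t,j-1}+\sum_i\beta_iW_iv_{t,i}}{1+\sum_i\beta_iW_i}.$$
> 3. Predict $w_t=y_{t,J}$ and receive $\ell_t$.
> 4. For each $j$, take $g_{t,j}\in\partial\ell_t(y_{t,j})$ and update each expert of that level by $W_i\leftarrow W_i\,(1+\beta_i\langle g_{t,j},y_{t,j}-v_{t,i}\rangle)$.

**Theorem 1.** *Let $\Lambda(u)=\ln(2T+TG\|u\|/\epsilon)$. For every sequence of convex $G$-Lipschitz losses and every $u\in\mathbb R^d$, Algorithm 1 satisfies*
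$$\operatorname{Regret}_T(u)\le\epsilon+O\Big(\Lambda(u)\big(\mathcal C_T(\|u\|)+G\|u\|\big)\Big).$$

*Proof sketch.* One step of exponential weights turns a log-concave measure $\mu$ into another one, $\nu$. We show that $\nu$ dominates, in convex order, a two-point law whose bias is of order $\sqrt{\mathrm{KL}(\nu\|\mu)}$. So the usual exponential-weights potential pays for the envelope $\mathsf M\ell_t(m_t)$, and the right expert has regret $\tilde O(\lambda+\sum_t\Gamma_t)$.

Betting tracks that expert up to a variance term. We bound this term by applying the definition of $\Gamma_t$ again, at the midpoint between the expert and the prediction of its level. Higher levels can lose only their endowments. Appendix A gives the full proof. ∎

**Comparison with Known Bounds.** Taking $a=1$ in (2) gives $\mathcal C_T(D)\le GD\sqrt T$. So Theorem 1 contains the standard parameter-free rate, with $\Lambda$ in place of $\sqrt\Lambda$. Contractions do not preserve strong convexity, so $\mathcal C_T$ does not fully reflect it. Still, if the losses are $\alpha$-strongly convex on $B_{\|u\|}$, the same algorithm has regret $\epsilon+O(\Lambda(u)G^2/\alpha)$ (Appendix A).

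### 5.1 Computation of the Means

There are polynomially many experts. Replacing each mean by a point of $B_{D_j}$ within distance $D_j/T$ adds only $G\|u\|$ to the bound, because Lemmas 10 and 11 allow arbitrary points of $B_{D_j}$ in place of the means. Log-concave sampling finds such points with high probability, using $\operatorname{poly}(d,T)$ arithmetic operations and loss evaluations (Lovász and Vempala, 2007). The polynomial is large, and we make no claim of practicality.

## 6 Matching Lower Bound for Every Sequence

**Theorem 2.** *For every sequence of convex $G$-Lipschitz losses, every $D>0$ and every $\delta\in(0,1]$,*
$$\mathcal C_T(D)\le\frac{322}{\delta^2}\Big(\mathcal V_T\big((1+\delta)D\big)+GD\Big).$$

*Proof sketch.* By minimax duality, a large complexity gives a distribution over $(t,m,\Delta,\gamma)$ that defeats every shrinkage factor. The adversary samples from it. Its contraction sends the first coordinate toward $m$ and another coordinate toward $\pm\Delta$, with a fair random sign. By Jensen's inequality, the learner can do no better than choosing a shrinkage factor.

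The comparator is chosen in hindsight, and can have correlation exactly $\gamma$ with each sign. The penalty in $\mathsf M$ measures how fast it runs out of coordinates and norm. Appendix B gives the full proof. ∎

Let $\mathcal C_T(\mathcal F,D)$ be the supremum of $\mathcal C_T(D)$ over sequences from $\mathcal F$.

**Corollary 3.** *Let $\delta\in(0,1]$.*

*(a) For every sequence and every $u$, Algorithm 1 satisfies*
$$\operatorname{Regret}_T(u)\le\epsilon+O\Big(\frac{\Lambda(u)}{\delta^2}\Big(\mathcal V_T\big((1+\delta)\|u\|\big)+G\|u\|\Big)\Big).$$
*The same holds with $\mathcal R_T(\mathcal F,\cdot)$ in place of $\mathcal V_T$, for every contraction-closed $\mathcal F$ containing the losses.*

*(b) For every contraction-closed $\mathcal F$ and every $D>0$,*
$$\frac{\delta^2}{322}\,\mathcal C_T\Big(\mathcal F,\frac D{1+\delta}\Big)-GD\ \le\ \mathcal R_T(\mathcal F,D)\ \le\ O(\ln T)\big(\mathcal C_T(\mathcal F,D)+GD\big).$$

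*Proof.* Combine Theorems 1 and 2 with (1). For the last inequality take $\epsilon=GD$. ∎

The algorithm depends on neither $\delta$ nor $\mathcal F$. Part (b) also holds for learners confined to $B_D$: deleting the levels with $D_j>D$ keeps the predictions in $B_D$ and does not affect the proof for $u\in B_D$.

## 7 Variant with Implicit Update

In high dimension, proximal steps can replace the means.

**Theorem 4.** *Let $d\ge T$. In Algorithm 1, for each $D=D_j$ and each $\lambda$, replace the means by $m_1=0$ and*
$$p_t=\operatorname*{argmin}_w\Big\{\ell_t(w)+\frac\lambda{D^2}\|w-m_t\|^2\Big\},\qquad m_{t+1}=\Pi_{B_D}(p_t).$$
*Then Theorem 1 and Corollary 3(a) still hold.*

*Proof.* Take $\gamma=1$ and $\Delta=p_t-m_t$ in the envelope. Strong convexity of the proximal objective and nonexpansiveness of the projection give, for $u\in B_D$,
$$\mathsf M_{\lambda,D}\ell_t(m_t)\le\ell_t(u)+\frac\lambda d+\frac\lambda{D^2}\big(\|u-m_t\|^2-\|u-m_{t+1}\|^2\big).$$
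The sum over $t$ is at most $\sum_t\ell_t(u)+2\lambda$. This replaces Lemma 9, which is the only place where the proof of Theorem 1 uses the definition of the means. ∎

For nonnegative losses, we can also feed the algorithm the truncated models $\max\{0,\ell_t(w_t)+\langle g_t,w-w_t\rangle\}$, where $g_t\in\partial\ell_t(w_t)$. It then needs one subgradient of $\ell_t$ per round, and the proximal steps have a closed form. Its regret is bounded in terms of the complexity of the models. This complexity can be much larger than that of the losses, and the gap is unavoidable.

**Theorem 5.** *Let $d$ be large and $T=d^3$. Consider any deterministic learner that observes only $\ell_t(w_t)$ and $\nabla\ell_t(w_t)$. There are convex $\frac32$-Lipschitz losses, each with minimum value zero, and a point $u\in B_1$, such that its regret against $u$ is $d^{3/2}/2$. On the same losses, Algorithm 1 with $\epsilon=1$ has regret $O(d\ln^{3/2}d)$ against all of $B_1$.*

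The proof is in Appendix C.

## 8 Explicit Minimax Rates

We first quantify the benefit of a known lower bound on the losses.

**Proposition 6.** *If the losses are nonnegative and $L_0=\sum_t\ell_t(0)$, then*
$$\mathcal C_T(D)\le\min\{L_0,\ GD\sqrt T,\ d^{1/4}\sqrt{GDL_0}\}.$$

Now let $\mathcal F_\phi=\{w\mapsto\phi(\langle x,w\rangle):\|x\|\le1\}$. Labels $\pm1$ are absorbed in $x$.

**Theorem 7.** *Let $2\le D\le T$ and $K=\min\{T,\ D\sqrt T,\ d^{1/4}\sqrt{DT}\}$. Up to factors polylogarithmic in $T$, the quantity $\mathcal R_T(\mathcal F_\phi,D)+D$ has the following order.*

| Loss | $\phi(z)$ | Rate |
|---|---|---|
| hinge | $\max\{0,1-z\}$ | $K$ |
| logistic | $\ln(1+e^{-z})$ | $\min\{K,\ de^D\}$ |
| pseudo-Huber | $\sqrt{1+(1-z)^2}$ | $\min\{K,\ (dD^6T^3)^{1/7},\ dD^3\}$ |

Both proofs are in Appendix D. By Corollary 3(a) with $\delta=1/\ln(2T)$, Algorithm 1 attains each rate up to logarithmic factors, without knowing $\phi$ or $D$.

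The first row agrees with the small-loss rate of Sakaue (2026). The second extends the lower bound of Hazan et al. (2014) to the optimal dependence on $d$, and matches it in all regimes. The third contains a rate outside the familiar list. For $d=D^2$ and $T=D^8$, the standard guarantees for convex, exp-concave and small losses all give $D^5$, whereas the minimax regret is about $D^{32/7}$.

## 9 Conclusion

The two-point envelope determines how much the geometry of a contraction-closed class can reduce the regret, and one parameter-free algorithm obtains this reduction for all such classes. Our bounds leave a logarithmic gap and compare slightly different radii. It remains open to close these gaps, to treat non-Euclidean norms, and to reach the same guarantee for $d<T$ without sampling.

## References

- Abernethy, Agarwal, Bartlett, Rakhlin. A stochastic view of optimal regret through minimax duality. COLT 2009.
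- Asi, Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim., 2019.
- Brascamp, Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- Bubeck, Klartag, Lee, Li, Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.
- Chen, Cutkosky, Orabona. Implicit parameter-free online learning with truncated linear models. ALT 2022.
- Cutkosky, Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
- van Erven, Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS 2016.
- Gaillard, Stoltz, van Erven. A second-order bound with excess losses. COLT 2014.
- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. Mach. Learn., 2007.
- Hazan, Koren, Levy. Logistic regression: tight bounds for stochastic and online optimization. COLT 2014.
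- van der Hoeven, van Erven, Kotłowski. The many faces of exponential weights in online learning. COLT 2018.
- Kulis, Bartlett. Implicit online learning. ICML 2010.
- Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- McMahan, Orabona. Unconstrained online linear learning in Hilbert spaces. COLT 2014.
- Orabona, Pál. Coin betting and parameter-free online learning. NeurIPS 2016.
- Paes Leme, Podimata, Schneider. Corruption-robust contextual search through density updates. COLT 2022.
- Rakhlin, Sridharan. Online nonparametric regression with general loss functions. arXiv, 2015.
- Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- Sani, Neu, Lazaric. Exploiting easy data in online optimization. NeurIPS 2014.
- Srebro, Sridharan, Tewari. On the universality of online mirror descent. NeurIPS 2011.
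- Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.
- Vovk. Competitive on-line statistics. Int. Stat. Rev., 2001.
- Yang, Schliserman, Zhao, Koren, Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2027.
- Zhang, Wang, Yi, Yang. A simple yet universal strategy for online convex optimization. ICML 2022.

## Appendix A. Proof of Theorem 1

We need four lemmas. Fix a level $j$ and a value $\lambda$ in its grid. Write $D=D_j$, $y_t=y_{t,j}$, $g_t=g_{t,j}$, $\mathsf M=\mathsf M_{\lambda,D}$ and $\theta=427\lambda/d$. Let $\mu_t$ be the measure in step 1, and let $m_t$ be its mean.

**Lemma 8.** *For every convex $f:\mathbb R^d\to\mathbb R$, we have $\mathsf Mf(m_t)\le-\theta\ln\mathbb E_{\mu_t}e^{-f/\theta}$.*

*Proof.* Drop the index $t$. Let $\nu\propto e^{-f/\theta}\mu$, let $m+v$ be its mean, and let $k=\mathrm{KL}(\nu\|\mu)$. The right side of the claim equals $\mathbb E_\nu f+\theta k$. If $k=0$, this is at least $f(m)$ and we are done.

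Otherwise, set $\gamma=\min\{1,5\sqrt{17k}\}$ and $\Delta=v/\gamma$. By (F1) and the variational formula for KL, $k\ge\langle z,v\rangle-D^2\|z\|^2/(2d)$ for all $z$. Hence $\|v\|^2\le2kD^2/d$, and
$$\lambda\gamma^2\Big(\frac1d+\frac{\|\Delta\|^2}{D^2}\Big)\le\frac{\lambda(425k+2k)}d=\theta k.$$
It remains to prove $f[m,\Delta,\gamma]\le\mathbb E_\nu f$. For $\gamma=1$ this is Jensen's inequality, so assume $\gamma<1$.

The squared Hellinger distance $\int(\sqrt\nu-\sqrt\mu)^2$ is at most $k$. By Cauchy–Schwarz, every bounded $h$ therefore satisfies
$$|\mathbb E_\nu h-\mathbb E_\mu h|\le\sqrt k\,\big(\|h\|_{L^2(\nu)}+\|h\|_{L^2(\mu)}\big).$$
If $h$ is affine, its laws under $\mu$ and $\nu$ are log-concave. By (F2), the right side is then at most $\frac\gamma5(\mathbb E_\nu|h|+\mathbb E_\mu|h|)$. Applying the inequality to $|h|$ gives $\mathbb E_\mu|h|\le\frac32\mathbb E_\nu|h|$. Applying it to $h$ then gives
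$$|\mathbb E_\nu h-\mathbb E_\mu h|\le\tfrac\gamma2\,\mathbb E_\nu|h|.\tag{3}$$

Let $l_\pm$ be affine minorants of $f$ that touch it at $m\pm\Delta$. Put $p_\pm=(1\pm\gamma)/2$ and $h=l_+-l_-$. Since $p_-\le p_+$,
$$f\ge\max\{l_+,l_-\}\ge p_+l_++p_-l_-+p_-|h|.$$
Also $(m+v)-(m\pm\Delta)=\mp2p_\mp v/\gamma$, and $\langle\nabla h,v\rangle=\mathbb E_\nu h-\mathbb E_\mu h$. Integrating against $\nu$ gives
$$\mathbb E_\nu f\ge f[m,\Delta,\gamma]-\frac{2p_+p_-}\gamma(\mathbb E_\nu h-\mathbb E_\mu h)+p_-\mathbb E_\nu|h|.$$
By (3), the last two terms have a nonnegative sum. ∎

**Lemma 9.** *For $u\in B_D$, we have $\sum_t\mathsf M\ell_t(m_t)\le\sum_t\ell_t(u)+2GD+427\lambda(\ln T+\frac12)$.*

*Proof.* By Lemma 8 and telescoping, the left side is at most $-\theta\ln\mathbb E_{\mu_1}\exp(-\sum_t\ell_t/\theta)$. The set $(1-1/T)u+B_{D/T}$ lies in $B_D$ and has $\mu_1$-measure at least $T^{-d}e^{-d/2}$. On this set, $\sum_t\ell_t\le\sum_t\ell_t(u)+2GD$. ∎

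**Lemma 10.** *(a) For every $j'\in\{0,\dots,J\}$, we have $\sum_t\ell_t(w_t)\le\sum_t\ell_t(y_{t,j'})+\epsilon/2$.*

*(b) Let $v_t$ be the proposals of an expert of level $j$ with parameter $\lambda$. Put $r_t=\langle g_t,y_t-v_t\rangle$ and $\Lambda_j=\ln(N+4JNGDT/\epsilon)$. Then*
$$\sum_tr_t\le64\lambda\Lambda_j+\frac1{64\lambda}\sum_tr_t^2.$$

*Proof.* By induction, all wealths are positive and $y_t\in B_D$. Indeed, $y_t$ is a convex combination of points of $B_D$, so each wealth is multiplied by a number within $1/32$ of one.

Step 2 gives $\sum_i\beta_iW_i(y_t-v_{t,i})=y_{t,j-1}-y_t$. So in round $t$ the total wealth of level $j$ changes by
$$\langle g_t,y_{t,j-1}-y_t\rangle\le\ell_t(y_{t,j-1})-\ell_t(y_t).$$
This total starts at $\epsilon/(2J)$ and stays positive. Summing over rounds and over the levels above $j'$ proves (a).

The total wealth of the level is also at most $\epsilon/(2J)+2GDT$. Hence $\sum_t\ln(1+r_t/(64\lambda))\le\Lambda_j$. Part (b) follows from $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. ∎

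**Lemma 11.** *Let $a\in[0,1]$ be arbitrary, $\Gamma_t=\Gamma_t(a,\lambda,D)$ and $\Gamma=\sum_t\Gamma_t$. Every expert of level $j$ with parameter $\lambda$ satisfies*
$$\sum_t\big(\ell_t(y_t)-\ell_t(v_t)\big)\le192\lambda\Lambda_j+(\ln T+\tfrac52)\Gamma+GD.$$

*Proof.* Put $\kappa=1-a$, $q_t=\langle g_t,y_t\rangle$ and $b_t=\ell_t(v_t)-\ell_t(y_t)+r_t\ge0$. Take
$$m=\frac{v_t+y_t}2,\qquad\Delta=\frac{v_t-y_t}2,\qquad\gamma=\frac{r_t}{8\lambda}.$$
Then $m,\Delta\in B_D$ and $|\gamma|\le1$. A negative $\gamma$ is allowed in the envelope, since we can flip the signs of both $\gamma$ and $\Delta$. Convexity and the definition of $\Gamma_t$ give
$$\ell_t(y_t)-\frac{ar_t}2-\kappa q_t\le\ell_t(am)\le\ell_t(y_t)+\frac{1+\gamma}2(b_t-r_t)+2\lambda\gamma^2+\Gamma_t.$$
Rearranging bounds the variance:
$$\frac{r_t^2}{32\lambda}\le b_t+\Gamma_t+\kappa q_t-\frac{\kappa r_t}2.$$
Let $R=\sum_tr_t$, $Q=\sum_tq_t$ and $X=128\lambda\Lambda_j+\Gamma$. Let $\rho=R-\sum_tb_t$, which is the quantity to be bounded. Lemma 10(b) now gives
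$$(1+\kappa/2)R+\rho\le X+\kappa Q.\tag{4}$$

To bound $\kappa Q$, apply (4) to the expert $(\lambda,0)$, which always proposes the origin. For this expert $R=Q$, so
$$(1-\kappa/2)Q\le X+\sum_t\big(\ell_t(0)-\ell_t(y_t)\big).$$
Suppose $\kappa>0$, and let $n=\lceil\ln T/\kappa\rceil$, so that $a^n\le1/T$. We have $\ell_t(aw)\le\ell_t(w)+\Gamma_t$ on $B_D$. Iterating $n$ times gives $\ell_t(0)\le\ell_t(y_t)+n\Gamma_t+GD/T$. Therefore
$$\kappa Q\le2\big(X+(1+\ln T)\Gamma+GD\big),$$
which also holds when $\kappa=0$.

Finally, if $\rho>0$ then $R\ge\rho>0$, and (4) gives $2\rho\le X+\kappa Q$. Substituting the last display proves the lemma. ∎

**Proof of Theorem 1.** Lemma 10(a) with $j'=0$ gives
$$\operatorname{Regret}_T(u)\le\epsilon/2+TG\|u\|.\tag{5}$$
This settles the case $\|u\|<D_1$. It also settles $\|u\|>D_J$, because then $\Lambda(u)\ge\ln(4^T/2)\ge T$.

Otherwise, let $D=D_j$ be the largest grid radius not exceeding $\|u\|$, and let $u'=Du/\|u\|$. Then $\|u-u'\|\le\|u\|/T$ and $\Lambda_j=O(\Lambda(u))$.

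Fix $a\in[0,1]$ and $\lambda_0>0$. If $\lambda_0>TGD$, the bound (5) is at most $\epsilon+2\lambda_0$. If not, the grid contains some $\lambda\in[\lambda_0,2\lambda_0+GD]$ and some $a'$ with $|a-a'|\le1/T$. With $\Gamma$ as in Lemma 11, the expert $(\lambda,a')$ has total loss
$$\sum_t\ell_t(a'm_t)\le GD+\Gamma+\sum_t\mathsf M\ell_t(m_t).$$
Apply Lemma 9 at $u'$, then Lemmas 11 and 10(a). This gives
$$\operatorname{Regret}_T(u)\le\epsilon+O\big(\Lambda(u)(\lambda_0+\Gamma+G\|u\|)\big).$$
By monotonicity, $\Gamma\le\sum_t\Gamma_t(a,\lambda_0,\|u\|)$. Take the infimum over $a$ and $\lambda_0$. ∎

**Strongly Convex Losses.** Suppose the losses are $\alpha$-strongly convex on $B_{\|u\|}$, which forces $\alpha\|u\|\le G$. Repeat the last proof with $a=1$ and $\lambda_0=G^2/\alpha$.

Now $b_t\ge\alpha r_t^2/(2G^2)\ge r_t^2/(64\lambda)$, so Lemma 10(b) gives $\rho\le64\lambda\Lambda_j$ directly. Fact (F1) applies to $\mu_t$ with parameter $d/D^2+\alpha(t-1)/\theta\ge\alpha t/\theta$. Linearizing $\ell_t$ at $m_t$ gives
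$$\ell_t(m_t)\le-\theta\ln\mathbb E_{\mu_t}e^{-\ell_t/\theta}+\frac{G^2}{2\alpha t}.$$
Summing as in Lemma 9 proves the bound $\epsilon+O(\Lambda(u)G^2/\alpha)$.

## Appendix B. Proof of Theorem 2

**Lemma 12.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and let $\sum_s\gamma_s^2\le\frac12$. There is a random sign $\xi$, jointly distributed with them, such that $\mathbb E[\varepsilon_s\xi]=\gamma_s$ for all $s$.*

*Proof.* The vectors $\mathbb E[\varepsilon\psi(\varepsilon)]$ with $|\psi|\le1$ form a compact convex set with support function $z\mapsto\mathbb E|\langle z,\varepsilon\rangle|$. By (F3), this set contains the ball of radius $1/\sqrt2$. Choose $\psi$ representing $(\gamma_s)_s$, and let $\xi$ have conditional mean $\psi(\varepsilon)$. ∎

Write $\mathcal V=\mathcal V_T((1+\delta)D)$, $\tau=\delta D/2$ and $\sigma=\tau/\sqrt d$. A *move* is a triple $(m,\Delta,\gamma)$ with $m\in B_D$. Its *cost* is $c=\gamma^2(1/d+\|\Delta\|^2/\tau^2)$.

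A move is *small* if $\gamma\le\frac12$ and $\|\Delta\|\le\sigma$. It is *large* if $\gamma=1$ and $\|\Delta\|\le\tau$. Let $Z$ be the compact set consisting of the small moves and, if $d\ge3$, the large moves.

**Step 1: the adversary.** Fix probability measures $P_1,\dots,P_T$ on $Z$. In round $s$, draw a move $(m_s,\Delta_s,\gamma_s)$ from $P_{I_s}$, together with an independent uniform sign $\varepsilon_s$. Call the round *active* if the moves of the earlier rounds have total cost at most $1/16$. In inactive rounds play $A_s=0$, which contributes no regret.

Each active round is assigned a coordinate $i_s\ge2$, and each used coordinate $i$ has a width $\omega_i$.

- A large move takes an unused coordinate, of width $\max\{\sigma,\|\Delta_s\|\}$.
- A small move goes to the currently open coordinate. If none is open, an unused one is opened, with width $\sigma$. This coordinate is closed as soon as the sum of the $\gamma_s^2$ assigned to it exceeds $\frac14$. So that sum never exceeds $\frac12$.

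We check that there are enough coordinates. Just before the last active round, each closed or large coordinate has absorbed a cost of at least $\omega_i^2/(4\tau^2)\ge1/(4d)$. So there are at most $d/4$ of them, and their squared widths sum to at most $\tau^2/4$. At most one further small coordinate and one further large coordinate are ever used.

The number of used coordinates is thus at most $d/4+2<d$ if $d\ge3$, and at most $d/4+1<d$ if $d=2$. Moreover, $\sum_i\omega_i^2\le4\tau^2=\delta^2D^2$.

In an active round, with $w(i)$ denoting the $i$-th coordinate of $w$, play
$$A_sw=\frac{w(1)}{\sqrt{1+\delta}\,D}\,m_s+\varepsilon_s\sqrt{\frac\delta{1+\delta}}\;\frac{w(i_s)}{\omega_{i_s}}\,\Delta_s.$$
This matrix has Frobenius norm at most one, so it is a contraction.

**Step 2: its regret.** Let $(I,m,\Delta,\gamma)$ have the law of the draw in one round, and put
$$\bar g=\inf_{a\in\mathbb R}\mathbb E\big[\ell_I(am)-\ell_I[m,\Delta,\gamma]\big],\qquad\bar c=\mathbb Ec.$$
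Whether a round is active is determined by the past. Condition on the past and on $w_s$. By Jensen's inequality over $\varepsilon_s$, the learner's expected loss in an active round is at least $\inf_a\mathbb E\ell_I(am)$.

For the comparator, condition on all indices and moves. For each small coordinate $i$, Lemma 12 gives a sign $\xi_i$ with $\mathbb E[\varepsilon_s\xi_i]=\gamma_s$ whenever $i_s=i$. For a large coordinate, take $\xi_{i_s}=\varepsilon_s$. Set
$$u(1)=\sqrt{1+\delta}\,D,\qquad u(i)=\xi_i\omega_i\sqrt{(1+\delta)/\delta},$$
with zeros on unused coordinates. Then $\|u\|\le(1+\delta)D$ and $A_su=m_s+\varepsilon_s\xi_{i_s}\Delta_s$. So the conditional expected loss of $u$ in an active round is exactly $\ell_{I_s}[m_s,\Delta_s,\gamma_s]$.

Let $n$ be the number of active rounds. By Wald's identity, $\mathcal V\ge\bar g\,\mathbb En$. Either $n=T$, or the active moves cost more than $1/16$ in total. So Wald's identity also gives $(1/T+16\bar c)\,\mathbb En\ge1$. Since $\mathcal V\ge0$, we conclude that
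$$T(\bar g-16\mathcal V\bar c)\le\mathcal V.$$

**Step 3: duality.** Let $\lambda_0=16\mathcal V+GD$. We have shown that
$$\sup_{P_1,\dots,P_T}\ \inf_{a\in\mathbb R}\ \sum_t\mathbb E_{P_t}\big[\ell_t(am)-\ell_t[m,\Delta,\gamma]-\lambda_0c\big]\le\mathcal V.$$
The objective is convex and continuous in $a$. It is affine and weakly continuous in the measures, which range over a compact convex set. By Sion's minimax theorem, there are $a\in\mathbb R$ and numbers $e_t$ with $\sum_te_t\le\mathcal V+GD$ such that
$$\ell_t(am)\le\ell_t[m,\Delta,\gamma]+\lambda_0c+e_t\quad\text{for all moves in }Z.\tag{6}$$
The move $(m,0,0)$ shows that $e_t\ge0$ and
$$\ell_t(am)\le\ell_t(m)+e_t\quad\text{for all }m\in B_D.\tag{7}$$

**Step 4: arbitrary moves.** We claim that (6) holds for every move if $\lambda_0$ is replaced by $5\lambda_0$. Let $v=\gamma\Delta$. If $v=0$, use (7) and Jensen's inequality.

Otherwise, note that $\gamma'\mapsto\ell_t[m,v/\gamma',\gamma']$ is nonincreasing on $(0,1]$. Indeed, these two-point laws have the same mean and their supports span nested segments. Put $\gamma'=\max\{\gamma,\|v\|/\sigma\}$, so that $\gamma'^2/d\le c$.

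- If $\gamma'\le\frac12$, apply (6) to the small move $(m,v/\gamma',\gamma')$, whose cost is at most $2c$.
- If $\gamma'>\frac12$, apply (6) to $(m,v,1)$, whose cost is at most $5c$. This move lies outside $Z$ only if $\|v\|>\tau$ or $d=2$. In both cases its cost is at least $\|v\|/\tau$. Since $\lambda_0\ge G\tau$, inequality (6) for this move then follows from (7) and the Lipschitz property.

**Step 5: moving $a$ into $[0,1]$.** If $a>1$, convexity along the line through $m$ and (7) give
$$\ell_t(am)-\ell_t(m)\ge\ell_t(-m)-\ell_t(-am)\ge-e_t.$$
If $a<0$, the origin lies between $m$ and $am$, so (7) gives $\ell_t(0)\le\ell_t(m)+e_t/(1+|a|)$ on $B_D$. It follows that $\ell_t(0)\le\ell_t(am)+e_t$. For $|a|\le1$ this holds because $am\in B_D$. For $|a|>1$ it holds because $\ell_t(am)-\ell_t(0)\ge|a|(\ell_t(-m)-\ell_t(0))$.

So the nearest point $\bar a\in[0,1]$ to $a$ satisfies $\ell_t(\bar am)\le\ell_t(am)+e_t$ on $B_D$. Together with Step 4, this gives $\Gamma_t(\bar a,20\lambda_0/\delta^2,D)\le2e_t$. Therefore
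$$\mathcal C_T(D)\le\frac{20(16\mathcal V+GD)}{\delta^2}+2(\mathcal V+GD)\le\frac{322}{\delta^2}(\mathcal V+GD).\qquad∎$$

## Appendix C. Proof of Theorem 5

**Lemma 13.** *Let $\phi:\mathbb R\to\mathbb R$ be convex, with $\phi''\ge1/H$ on $(z-L,z+L)$. For all $s\in\mathbb R$ and $\gamma\in[0,1]$,*
$$\phi(z)-\phi[z,s,\gamma]\le\tfrac H2\,\phi'(z)^2\gamma^2\,(1+s^2/L^2).$$

*Proof.* Put $b=\gamma|\phi'(z)|$. The left side is at most $b|s|-\min\{s^2,L|s|\}/(2H)$. This is at most $Hb^2/2$ when $|s|\le L$, and at most $(|s|/L)Hb^2/2$ otherwise. ∎

**The feedback.** Let $E$ be the span of the first $\lceil d/2\rceil$ coordinates. Run the learner, answering in round $t$ with the value $4$ and a gradient $g_t$. Draw $g_t$ uniformly from the unit vectors of $E$ orthogonal to both $w_t$ and $S_{t-1}=\sum_{s<t}g_s$. Then $\|S_T\|^2=T$ and
$$\langle g_t,S_T\rangle=1+\sum_{s>t}\langle g_t,g_s\rangle.$$
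The summands are sub-Gaussian martingale differences with variance proxy $O(1/d)$. By a union bound, some realization has $|\langle g_t,S_T\rangle|=O(\sqrt{T\ln d/d})$ for all $t$. Fix such a realization.

A ball of radius $\frac12$ covers an $e^{-\Omega(d)}$ fraction of the unit sphere of $E^\perp$. So there is a unit vector $e\in E^\perp$ at distance at least $\frac12$ from every $2\Pi_{E^\perp}w_t$. Let $u=(e-S_T/\sqrt T)/2\in B_1$. Then
$$\|w_t-u\|\ge\tfrac14,\qquad\langle g_t,w_t-u\rangle=\frac{\langle g_t,S_T\rangle}{2\sqrt T}.$$

**The losses.** Let $p_t$ be the projection of $g_t$ on the line spanned by $w_t-u$, and let $x_t=g_t-p_t$. Then $\|p_t\|\le\eta$ for some $\eta=O(\sqrt{\ln d/d})$. With $\chi$ denoting clipping to $[-2,2]$, define
$$f_t(w)=\phi_t(\langle x_t,w\rangle)+\langle p_t,w\rangle,\qquad\phi_t'(z)=1+\frac{\chi(z)-\chi(\langle x_t,w_t\rangle)}8\in\big[\tfrac12,\tfrac32\big].$$
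Choose the additive constant so that $f_t(w_t)=4$, and let $\ell_t=\max\{f_t,0\}$.

The function $f_t$ is convex, $\frac32$-Lipschitz, and unbounded below in the direction $-g_t$. Also $\nabla\ell_t(w_t)=g_t$, so these losses reproduce the run of the deterministic learner.

Since $x_t\perp w_t-u$, we have $f_t(u)=4-\langle g_t,w_t-u\rangle\ge\frac72$. Hence $\ell_t=f_t$ on $B_1$, and the regret against $u$ is $\sum_t\langle g_t,w_t-u\rangle=\sqrt T/2$.

**Their complexity.** For $m\in B_1$, the inequality $\ell_t\ge f_t$ and Lemma 13 with $H=8$ and $L=1$ give
$$\ell_t(m)-\ell_t[m,\Delta,\gamma]\le9\gamma^2(1+\|\Delta\|^2)+\eta\gamma\|\Delta\|.$$
So $\Gamma_t(1,9d+\lambda',1)\le\eta^2/(4\lambda')$ for every $\lambda'>0$. It follows that $\mathcal C_T(1)\le9d+\eta\sqrt T=O(d\sqrt{\ln d})$. Apply Theorem 1. ∎

## Appendix D. Proofs of Proposition 6 and Theorem 7

Let $f\ge0$ be a loss with gap $\Gamma$, and let $\kappa\ge0$. Convexity gives $f(am)\le af(m)+(1-a)f(0)$ for $a\in[0,1]$, and $\mathsf Mf\ge0$. Taking $a=\max\{0,1-\kappa\}$, we obtain
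$$f-\mathsf M_{\lambda,D}f\le\kappa f\ \text{ on }B_D\quad\Longrightarrow\quad\Gamma(a,\lambda,D)\le\kappa f(0).\tag{8}$$

**Proof of Proposition 6.** The first bound follows from $a=0$ and $\lambda\to0$. The second follows from (2).

For the third, let $f=\ell_t$, $g\in\partial f(m)$ and $s=\min\{-\langle g,\Delta\rangle,f(m)\}$. Then $f(m)-f(m+\Delta)\le s$ and $f(m)-f(m-\Delta)\le-s$. So $f(m)-f[m,\Delta,\gamma]\le\gamma f(m)$, which gives $f-\mathsf Mf\le df^2/(4\lambda)$.

The geometric mean of this bound and (2) is $\kappa f$ with $\kappa=\sqrt d\,GD/(4\lambda)$. By (8), $\mathcal C_T(D)\le\lambda+\sqrt d\,GDL_0/(4\lambda)$. Optimize over $\lambda$. ∎

**Proof of Theorem 7.** Here $\lesssim$ hides factors polylogarithmic in $T$. All three functions are nonnegative and $1$-Lipschitz, with $\phi(0)\le2$ and $\phi'\le-\frac13$ on $(-\infty,\frac12]$. All the listed rates are at least $D$.

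*Upper bounds.* The bound $K$ follows from Proposition 6 and Corollary 3(b).

For $\alpha$-exp-concave losses the regret is $O(d\ln T/\alpha)$ (Hazan et al., 2007). On $[-D,D]$ we can take $\alpha=e^{-D}$ for the logistic loss. For the pseudo-Huber loss $\phi''=\phi^{-3}$, so we can take $\alpha=(D+2)^{-3}$. This gives the terms $de^D$ and $dD^3$.

For the remaining pseudo-Huber term, let $L\ge D/\sqrt d$ and $\lambda\ge4dL^3$. Consider $f=\phi(\langle x,\cdot\rangle)$ at a point $m$.

- If $f(m)<L$, Lemma 13 applies with $H=8L^3$ and gives $\mathsf Mf(m)=f(m)$.
- If $f(m)\ge L$, then (2) gives $f(m)-\mathsf Mf(m)\le\frac{D^2}{4\lambda L}f(m)$.

By (8), $\mathcal C_T(D)\le\lambda+TD^2/(2\lambda L)$. Choosing $\lambda=4dL^3+D\sqrt{T/L}$ gives $\mathcal C_T(D)\lesssim dL^3+D\sqrt{T/L}$. For $L=(D\sqrt T/d)^{2/7}$ both terms equal $(dD^6T^3)^{1/7}$. If this $L$ is below $D/\sqrt d$, that value exceeds $K$ and there is nothing to prove.

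*Lower bounds.* Let $D\ge1$ and take $\ell_t(w)=\phi(w(1))$ for all $t$. Fix any $R$ with $\mathcal C_T(D)<R\le3T$. There is $a\in[0,1]$ such that, for all $|z|\le D$, $s\ge0$ and $\gamma\in[0,1]$,
$$\phi(az)-\phi[z,s,\gamma]\le R\gamma^2\Big(\frac1d+\frac{s^2}{D^2}\Big)+\frac RT.\tag{9}$$
Taking $z=\frac12$ and $s=\gamma=0$ gives $1-a\le6R/T$.

Set $h=0$ for the hinge loss, $h=\max\{0,\ln(72R/d)\}$ for the logistic loss, and $h=(72R/d)^{1/3}$ for the pseudo-Huber loss. In each case $\phi''\le d/(72R)$ on $(-\infty,-h]$.

For the logistic loss, $h\ge D-\frac12$ implies $R\gtrsim de^D$, as required. Otherwise $D-h\ge D/(1+2h)\gtrsim D$. For the pseudo-Huber loss, $h\ge D/2$ implies $R\gtrsim dD^3$. So in all cases we may assume $D-h\gtrsim D$.

Apply (9) with
$$s=\min\Big\{\frac{D-h}{\sqrt d},\frac{12R}d\Big\},\qquad z=-h-s,\qquad\gamma=\frac{ds}{12R}.$$
We have $\phi(az)\ge\phi(z)-6R(h+s)/T$ and $\phi(z)-\phi[z,s,\gamma]\ge\gamma s/3-ds^2/(144R)$. The first term on the right of (9) is at most $2R\gamma^2/d$. Hence
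$$\frac{ds^2}{144R}\le\frac RT(1+6h+6s).$$

If $s=(D-h)/\sqrt d$, this gives $R^2(1+h+D/\sqrt d)\gtrsim TD^2$. For the hinge and logistic losses $h\lesssim1$, so $R\gtrsim K$. For the pseudo-Huber loss, either $R\gtrsim K$ or $R^2(R/d)^{1/3}\gtrsim TD^2$. The latter says that $R\gtrsim(dD^6T^3)^{1/7}$.

If $s=12R/d$, it gives $T\le d(1+6h)+72R$. Since $h\le1+72R/d$, either $R\gtrsim T$ or $d\gtrsim T$. In the second case, apply (9) with $z=0$, $\gamma=1$ and $s=\frac12\min\{1,D/\sqrt T\}$. This gives $R\gtrsim\min\{T,D\sqrt T\}\ge K$.

So $\mathcal C_T(D)$ is at least the listed rate, up to polylogarithmic factors. Finally, for $D\ge2$, apply this bound at $D'=D/(1+\delta)$ with $\delta=1/\ln(2T)$, and use Corollary 3(b). Passing from $D$ to $D'$ changes the polynomial terms by constant factors. For the exponential term, either $D-D'\le1$, or $de^{D'}\ge T$ and the term is inactive. ∎
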